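# Precision and the Synchronization Cost of Krylov Subspace Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding errors limit the block size of $s$-step Krylov subspace methods, and extra precision in selected kernels relaxes this limit. We ask how much of the limit can be removed by any change of algorithm. We consider all methods for symmetric linear systems built from matrix-vector products, linear combinations and inner products, under worst-case normwise rounding errors. If such a method converges with $R$ global reductions at unit roundoff $\varepsilon$, we prove that some residual polynomial is small at the eigenvalues and of size at most about $\varepsilon^{-(R+1)}$ on small disks around them. For simple, separated eigenvalues that are known to the method, we prove a converse up to polylogarithmic factors in products, reductions and bits.

We then construct positive definite systems, with condition number at most $\kappa$, that exact conjugate gradients solves in about $m$ steps. For these the least number of reductions is asymptotic to $m\log\kappa/\log(1/\max\{\varepsilon',\varepsilon^2\})$, where $\varepsilon'\le\varepsilon$ is the precision of the inner products and linear combinations. This holds for a budget of $N$ vector operations when $\log N\ll\log\kappa\ll\log(1/\varepsilon)\le m^{1/5}$. On these systems, doubling the precision of those two kernels halves the optimal synchronization cost, and further precision in them gains nothing to leading order.

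## 1. Introduction

Given a symmetric positive definite matrix $A$, the conjugate gradient method (CG) produces after $m$ steps the residual $p(A)b$, where $p$ is an optimal polynomial of degree $m$ with $p(0)=1$. In exact arithmetic, only the values of $p$ at the eigenvalues matter. A large outlying eigenvalue then costs one extra step, no matter how steep $p$ is there.

Each step of CG requires inner products, and hence a global reduction. The $s$-step methods [10] perform one reduction for every $s$ steps. In exact arithmetic $s$ can be arbitrarily large, but in finite precision it cannot. Carson and Demmel [6] extended Paige's theory [16] to $s$-step Lanczos when the condition number $\Gamma$ of the $s$-step bases is below about $\varepsilon^{-1/2}$. Carson and Gergelits [7] relaxed this to about $\varepsilon^{-1}$ by forming and applying the Gram matrix in precision $\varepsilon^2$.

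These are sufficient conditions for particular algorithms. They leave open whether a better basis, a different recurrence, or still more accurate Gram matrices could give the convergence of exact CG with very few reductions.

In this work we show that this is impossible in general, and we identify the cost. Our model contains every method that handles long vectors only through products with $A$, linear combinations and inner products. Errors are worst-case and normwise. There are three results.

1. **A lower bound for every spectrum** (Theorem 4.1). We define an amplification factor $\Gamma^*$ that depends on the eigenvalues, the number of products, the tolerance and a small radius, but on no basis. In uniform precision, every method needs at least about $\log\Gamma^*/\log(1/\varepsilon)$ reductions, provided $1/\varepsilon$ dominates the size parameters of the problem.

2. **A converse** (Theorem 5.1). Suppose the eigenvalues are simple and separated, the eigencomponents of $b$ are not too small, and the method knows both. Then the lower bound is attained up to polylogarithmic factors in products, reductions and bits.

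3. **A sharp law for mixed precision** (Theorem 6.1). On an explicit family with condition number at most $\kappa$, and in the regime stated in the abstract, the largest possible average block size satisfies
$$
s\log\kappa\sim\log\frac1{\max\{\varepsilon',\varepsilon^2\}}.
$$

The third result puts the threshold of [7] in context. If linear combinations are formed in the working precision, then $\kappa^s\approx\varepsilon^{-1}$ is a barrier on this family, even with exact Gram matrices. If they too are accumulated in doubled precision, then $\kappa^s\approx\varepsilon^{-2}$ is attainable. To go further, the products with $A$ must become more accurate.

Section 2 reviews related work and Section 3 sets up the model. Sections 4, 5 and 6 contain the three theorems and their proofs. Section 7 lists open questions.

## 2. Related work

The analyses of $s$-step Lanczos, CG and GMRES in [5, 6, 7, 8] are expressed through the condition numbers of computed bases. Beckermann [3] proved that the monomial basis is exponentially ill-conditioned. None of these results restricts other algorithms. Solomonik, Carson, Knight and Demmel [19] bound synchronization for fixed dependency graphs, and Dereziński, Epperly and Meyer [11] bound the number of matrix-vector products. Rounding plays no role in either bound. We know of no earlier published lower bound that relates reductions to precision for a general class of Krylov methods.

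Greenbaum [14] bounds the convergence of finite precision CG by polynomials that are *small* near the eigenvalues. This is more demanding than being small at the eigenvalues, and exact arithmetic bounds for outliers can fail in practice; see [13] and [1, Section 2.4].

The closest work to ours is by Musco, Musco and Sidford [15]. They construct geometrically spaced outliers for which Greenbaum's polynomials need degree $\kappa^{\Omega(1)}$, and they point out that this is not a lower bound for algorithms. Our outliers in Section 6 follow their construction. Theorem 4.1 supplies a passage from algorithms to polynomials, in which each reduction permits a further factor of about $1/\varepsilon$ near the eigenvalues.

Our upper bounds use several known devices: orthogonalization against converged eigenvectors [17], Newton bases [2], and the van der Corput ordering of nodes [12]. The variational problem in Section 5 is a discrete version, with an added upper obstacle, of the constrained equilibrium problem of Rakhmanov [18], which Beckermann and Kuijlaars applied to CG [4].

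## 3. Krylov methods in mixed precision

Norms of vectors and matrices are 2-norms, and $C$ denotes absolute constants that may change from line to line. Let $A\in\mathbb R^{n\times n}$ be symmetric and nonsingular, with $\|A\|\le1$ and distinct eigenvalues $\lambda_1,\dots,\lambda_d$. Let $\|b\|=1$, and write
$$
b=\sum_{i=1}^d\omega_iw_i,\qquad Aw_i=\lambda_iw_i,\qquad\|w_i\|=1 .
$$
We assume that all $\omega_i>0$.

Fix $0<\varepsilon'\le\varepsilon\le1/2$ and put $\varepsilon_*=\max\{\varepsilon',\varepsilon^2\}$. A *method* starts with $b$, keeps every vector that it forms, and has three operations.

- A *product* forms $Ax+e$, where $\|e\|\le\varepsilon\|x\|$.
- A *combination* forms $\sum_jc_jx_j+e$, where $\|e\|\le\varepsilon'\sum_j|c_j|\|x_j\|$.
- A *reduction* returns $x^Ty$ for all pairs of stored vectors, each with error at most $\varepsilon'\|x\|\|y\|$.

These are the usual normwise kernel bounds, with dimensional constants absorbed; compare [9]. Scalar computation is exact and free. It may use random numbers and the values $\lambda_i$ and $\omega_i$. The method has no other access to the entries of $A$ or of its vectors.

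We write $M$, $R$ and $N$ for bounds on the numbers of products, reductions and stored vectors. The reductions divide a run into at most $R+1$ *stages*. The operations and coefficients of a stage are fixed when it begins, since no information arrives during it.

A method *solves the system to tolerance $\tau\le1$* if its output satisfies $\|b-Ax\|\le\tau$ with probability at least $1/2$, under every rule for choosing admissible errors. The model includes $s$-step and pipelined methods with any polynomial basis, as well as restarting, residual replacement, deflation and reorthogonalization.

Let $\Sigma_\delta$ be the union of the complex disks $\Delta_i=\{|z-\lambda_i|\le\delta\}$, and write $\|p\|_\delta=\max_{\Sigma_\delta}|p|$. The amplification factor is
$$
\Gamma^*(M,\tau,\delta)=\min\Big\{\|p\|_\delta:\ \deg p\le M,\ p(0)=1,\ \max_i|p(\lambda_i)|\le\tau\Big\},
$$
with the value $\infty$ if no such polynomial exists.

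Both upper bounds use the following operation. To *project* $x$ against a stored matrix $\tilde W$, perform one reduction, solve $\tilde W^T\tilde Wc=\tilde W^Tx$, and form $x'=x-\tilde Wc$.

**Lemma 3.1.** *Let $W$ have $k$ orthonormal columns and let $P=I-WW^T$. Suppose that $\|\tilde W-W\|\le1/4$, that $\|P\tilde W\|\le\eta\le1$, and that $k\varepsilon'$ is below a small absolute constant. Then*
$$
\begin{aligned}
\|P(x'-x)\|&\le C\big(\eta\|W^Tx\|+(\eta^2+k\varepsilon')\|x\|\big),\\
\|W^Tx'\|&\le C\big(\eta\|Px\|+(\eta^2+k\varepsilon')\|x\|\big).
\end{aligned}
$$

*Proof.* The singular values of $\tilde W$ and $W^T\tilde W$ lie in $[3/4,5/4]$. Rounding therefore changes $x'$ by at most $Ck\varepsilon'\|x\|$, and we may consider the exact projection.

We have $\|c\|\le C(\|W^Tx\|+\eta\|Px\|)$ and $P(x'-x)=-P\tilde Wc$, which gives the first bound. From $\tilde W^Tx'=0$ we get $(W^T\tilde W)^TW^Tx'=-(P\tilde W)^TPx'$. Hence $\|W^Tx'\|\le2\eta\|Px'\|$, which gives the second. $\square$

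## 4. A lower bound on the number of reductions

For the lower bound we strengthen the method. Inner products are exact. In addition, for some nonempty index set $\mathcal I$, the method may start with arbitrary extra vectors that are orthogonal to $w_i$ for all $i\in\mathcal I$. These count towards $N$. If there are no extra vectors, take $\mathcal I=\{1,\dots,d\}$.

**Theorem 4.1.** *Let $\nu\ge\max\{2,N,d,1/\min_i\omega_i\}$ and $\delta=\varepsilon/(32\nu^5)$. Suppose that a method solves the system to tolerance $\tau$ with $M$ products, $R$ reductions and $N$ vectors. Then there is a real polynomial $p$ with $\deg p\le M+1$ and $p(0)=1$ such that*
$$
\sum_{i\in\mathcal I}\omega_i^2p(\lambda_i)^2\le\tau^2
\qquad\text{and}\qquad
\|p\|_\delta\le\|A^{-1}\|\Big(\frac{\nu^C}{\varepsilon'}\Big)^{R+1}.
\tag{4.1}
$$
*If some eigenvalue of $A$ has multiplicity at least $2N$, then $\varepsilon'$ can be replaced by $\varepsilon_*$.*

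**Remarks.** Without extra vectors, (4.1) gives
$$
R+1\ \ge\ \frac{\log\Gamma^*(M+1,\ \tau/\min_i\omega_i,\ \delta)-\log\|A^{-1}\|}{\log(1/\varepsilon')+C\log\nu}.
\tag{4.2}
$$
So the spectrum imposes a lower bound on the product of the number of reductions and the number of bits. The polynomial $p$ need not be one that the method intends to apply. It is extracted from a run with suitably chosen errors.

### 4.1. Proof of Theorem 4.1

Write $X\lesssim Y$ for $X\le\nu^CY$. We choose the errors so that each vector $x$ carries a real polynomial $p_x$ with
$$
w_i^Tx=\omega_i\,p_x(\lambda_i)\qquad(i\in\mathcal I).
$$
Its degree is at most the number of products performed so far. We start with $p_b=1$, and with $p_x=0$ for the extra vectors.

We track a number $G\ge1$ such that
$$
\|p_x\|_\delta\le G\|x\|\quad\text{for all stored vectors }x.
\tag{4.3}
$$
Initially $G=1$. We give two error rules. Under the first, a stage multiplies $G$ by at most $\nu^C/\varepsilon'$. Under the second, it multiplies $G$ by at most $\nu^C/\varepsilon^2$.

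*Randomization.* At the start of each stage, draw $t$ uniformly from $[-\varepsilon/4,\varepsilon/4]$ and $\sigma_1,\dots,\sigma_N$ uniformly from $[-1,1]$, all independently. Under both rules, every vector formed in the stage will have the form
$$
x=x^{(0)}+\sum_k\sigma_k\,\xi_k\,g_{x,k}(A+tI)\,b .
\tag{4.4}
$$
Here $x^{(0)}$ and the numbers $\xi_k\ge0$ do not depend on $\sigma$. The polynomials $g_{x,k}$ have degree at most $M$ and depend on neither $t$ nor $\sigma$.

Fix $x$. There are at most $\nu^3$ choices of $k$, $i$ and a root of a nonzero $g_{x,k}$. For each choice, the probability that $\lambda_i+t$ lies within $\nu\delta$ of the root is at most $4\nu\delta/\varepsilon$. So, except with probability $1/(8\nu)$,
$$
|g_{x,k}(z+t)|\le(1+1/\nu)^{\nu}\,|g_{x,k}(\lambda_i+t)|\qquad\text{for all }k,\ i\text{ and }z\in\Delta_i .
$$

Next, for vectors $y$ and $y'$, the set of $\sigma_k$ with $\|y+\sigma_ky'\|<\theta\|y'\|$ is an interval of length at most $2\theta$. Take $\theta=1/(8\nu^2)$. Except with probability $1/(8\nu)$,
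$$
\xi_k\|g_{x,k}(A+tI)b\|\le8\nu^2\|x\|\qquad\text{for all }k.
\tag{4.5}
$$
Since $\|g(A+tI)b\|\ge|g(\lambda_i+t)|/\nu$ for every polynomial $g$, the two estimates give
$$
\xi_k\,\|g_{x,k}(\cdot+t)\|_\delta\lesssim\|x\|.
\tag{4.6}
$$

These probability bounds hold conditionally on the earlier stages, and a run has at most $\nu$ vectors. Hence (4.5) and (4.6) hold throughout the run with probability at least $3/4$. The method succeeds with probability at least $1/2$, so there is a successful run on which they hold. We consider such a run.

*The first rule.* Let $y_1,y_2,\dots$ be the vectors stored before the stage, and put $\xi_k=\varepsilon'\|y_k\|/2$. Whenever $y_k$ is an operand, use $y_k+\sigma_k\xi_kb$ in its place. In products, use $A+tI$ in place of $A$. Commit no other errors.

These errors are admissible, because $\varepsilon/4+(1+\varepsilon/4)\varepsilon'/2\le\varepsilon$. Every new vector has the form
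$$
x=\sum_kg_{x,k}(A+tI)(y_k+\sigma_k\xi_kb),
$$
which agrees with (4.4). We set
$$
p_x(z)=\sum_kg_{x,k}(z+t)\,\big(p_{y_k}(z)+\sigma_k\xi_k\big).
$$
By (4.3), the last factor is at most $3G\xi_k/\varepsilon'$ in modulus on $\Sigma_\delta$. Then (4.6) gives $\|p_x\|_\delta\lesssim G\|x\|/\varepsilon'$.

*The second rule.* Now all combinations are exact. Let $\lambda$ have multiplicity at least $2N$. Choose orthonormal eigenvectors $f_1,\dots,f_N$ for $\lambda$ that are orthogonal to all the initial vectors. Let $\Pi$ be the orthogonal projector onto the complement of their span.

Number the products consecutively through the whole run. If the $k$th product has input $x_k$, return
$$
Ax_k+t\,\Pi x_k+\xi_k(\sigma_kb+f_k),
\qquad
\xi_k=\frac{\varepsilon}{68\nu^3}\max_\sigma\|x_k\| .
$$
The maximum is over all values in $[-1,1]^N$ of the current stage's $\sigma$. By induction on $k$, the number $\xi_k$ does not depend on that $\sigma$, and (4.4) holds.

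By (4.5), the maximum is at most $17\nu^3\|x_k\|$. Therefore
$$
\frac{\varepsilon\|x_k\|}{68\nu^3}\le\xi_k\le\frac{\varepsilon\|x_k\|}4,
\tag{4.7}
$$
and the error is admissible. On runs where it would not be, let the rule stop committing errors. We evaluate (4.5) and (4.6) on the stage as it would run without this safeguard. When they hold, the safeguard is never used.

Let $r_k$ be the output of the $k$th product minus $\lambda x_k$. With the value of $t$ from the stage of that product,
$$
r_k=(A-\lambda I+t\Pi)x_k+\xi_k(\sigma_kb+f_k),\qquad
p_{r_k}=(z+t-\lambda)p_{x_k}+\sigma_k\xi_k .
$$
Every stored vector has an expansion $x=y+\sum_kc_kr_k$, where $y$ is a combination of the initial vectors. This defines $p_x$ by linearity.

Now $f_k^Tr_k=\xi_k$, and $f_l^Tr_k=0$ for $l\ne k$. Hence $|c_k|\xi_k\le\|x\|$, and (4.7) gives
$$
|c_k|\,\|x_k\|\lesssim\|x\|/\varepsilon .
$$
Since $\|r_k\|\le3\|x_k\|$, we also have $\|y\|\lesssim\|x\|/\varepsilon$. The polynomial $p_y$ is a constant of modulus at most $\nu\|y\|$.

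Let $x^\circ$ be the part of the expansion that consists of $y$ and the $r_k$ from earlier stages. These bounds and (4.3) give
$$
\|p_{x^\circ}\|_\delta\lesssim G\|x\|/\varepsilon .
\tag{4.8}
$$
Solving the recurrence for the products of the current stage, we obtain
$$
p_x=p_{x^\circ}+\sum_{k\text{ in this stage}}g_{x,k}(z+t)\Big[(z+t-\lambda)\,p_{x_k^\circ}+\sigma_k\xi_k\Big].
$$
By (4.7) and (4.8), the bracket is $\lesssim G\xi_k/\varepsilon^2$ on $\Sigma_\delta$. Then (4.6) gives $\|p_x\|_\delta\lesssim G\|x\|/\varepsilon^2$.

*Conclusion.* The output $x$ of a successful run has $\|x\|\le2\|A^{-1}\|$. Put $p(z)=1-zp_x(z)$. For $i\in\mathcal I$ we have $w_i^T(b-Ax)=\omega_ip(\lambda_i)$, which gives the first inequality in (4.1). The second follows from (4.3) after $R+1$ stages of the first rule. When the second rule is available, the better of the two gives $\varepsilon_*$. $\square$

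## 5. A method that attains the lower bound

We now show that $\Gamma^*$ is the right quantity. The method consists of several calls to Algorithm 1, whose parameters are computed from the eigenvalues. No eigenvectors are supplied.

> **Algorithm 1** ($s$-step sweep with projection)
>
> *Input:* shifts $z_1,\dots,z_K$, scale $c$, stored matrix $\tilde W$, block size $s$.
>
> 1. Let $x_0$ be $b$ projected against $\tilde W$.
> 2. For $l=1,\dots,K$, form $x_l=(Ax_{l-1}-z_lx_{l-1})/c$. If $s$ divides $l$, replace $x_l$ by its projection against $\tilde W$.

**Theorem 5.1.** *Let $\delta$ be smaller than an absolute constant and put $\gamma=\delta^{1/4}$. Suppose that the eigenvalues of $A$ are simple, and that all $|\lambda_i|$, all $\omega_i$ and all gaps between eigenvalues are at least $\gamma$. Let $1\le R\le M$ and $n,M\le1/\gamma$, and suppose that*
$$
\Gamma^*(M,\gamma,\delta)\le\delta^{-R}.
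$$
*If $\log(1/\varepsilon)\ge C\log(2M)\log(1/\delta)$, then a deterministic method in uniform precision $\varepsilon'=\varepsilon$ solves the system to tolerance $\delta$. It uses $O(M\log^3(2M))$ products and vectors, and $O(R\log^3(2M))$ reductions.*

**Remarks.** Put
$$
R^*(M)=\frac{\log\Gamma^*(M,\delta^{1/4},\delta)}{\log(1/\delta)},
$$
and keep the assumptions on $A$ and $b$. By (4.2), a method in uniform precision $32\nu^5\delta$ that reaches tolerance $\delta^{1/2}$ with $M$ products has $R+1\ge R^*(M+1)/C$. Theorem 5.1 shows that about $1+R^*(M)$ reductions suffice, with polylogarithmic factors in all three resources. These factors depend only on $M$.

The two ends of this tradeoff are familiar. Polynomials that are small on all of $\Sigma_\delta$, as in Greenbaum's bound, need only polylogarithmically many reductions. The polynomials of exact CG are constrained only at the eigenvalues, and can need a number of reductions proportional to their degree.

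### 5.1. Proof of Theorem 5.1

We may assume that $M$ exceeds a large absolute constant, so that every sweep below has length $K\le M^2$. Let $D=\log(1/\delta)$.

Take a polynomial that attains $\Gamma^*(M,\gamma,\delta)$, and let $q$ be its $j$th power, where $j$ is a large absolute constant. Put $M'=jM+1$ and $B=j(R+1)D$. Then
$$
\deg q<M',\qquad\max_i|q(\lambda_i)|\le\delta^{j/4},\qquad\|q\|_\delta\le\delta^{j/4}e^{B}.
\tag{5.1}
$$

*Step 1: potentials.* On the complement of $\Sigma_\delta$, let $g$ be the Green function with pole at infinity. Let $u_i$ be the bounded harmonic function that equals $1$ on $\partial\Delta_i$ and $0$ on the other circles. For $v\in[0,B]^n$ put
$$
h=M'g+\sum_iv_iu_i,\qquad\mu_i=\frac1{2\pi}\oint_{\partial\Delta_i}\partial_rh\,|dz| .
$$
Then $\mu=\mu^0-\mathcal Lv$, where $\mu^0\ge0$ has sum $M'$.

The matrix $\mathcal L$ is symmetric by Green's identity. Its off-diagonal entries are nonpositive because $u_i\ge0$, and its rows sum to zero because $\sum_iu_i=1$. So $\mathcal L$ is a graph Laplacian, and $\sum_i\mu_i=M'$. Comparing $u_i$ with a logarithm on the annulus $\delta\le|z-\lambda_i|\le\gamma/2$ gives
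$$
\mathcal L_{ii}\le1/\log(\gamma/2\delta)\le2/D .
$$

Define $U(x)=\sum_i\mu_i\log\max\{|x-\lambda_i|,\delta\}$. We claim that, for some constant $F$,
$$
|U(\lambda_i)-F-v_i|\le1\qquad\text{for all }i.
\tag{5.2}
$$
On the annulus, with $\zeta=z-\lambda_i$, the function $h$ has the expansion
$$
h=v_i+\mu_i\log(|\zeta|/\delta)+\operatorname{Re}\sum_{k\ge1}\big(a_k\zeta^k-\bar a_k\delta^{2k}\zeta^{-k}\big).
$$
On the outer circle $0\le h\le H:=B+M'\log(3/\delta)$, so $|a_k|\le3H(2/\gamma)^k$. The negative powers therefore contribute at most $CH\delta/\gamma$ anywhere outside $\Delta_i$.

Subtract from $h$ the terms $\mu_i\log|z-\lambda_i|$ and the negative powers, for all $i$. What remains extends to a bounded harmonic function on $\mathbb C$, and so is constant. Averaging over $\partial\Delta_i$ proves (5.2), because $nH\delta/\gamma=O(D\delta^{1/4})$.

*Step 2: shifts.* Suppose that $\mu\ge0$, and regard $\mu/M'$ as a probability measure on the eigenvalues. Choose $k$ of its quantiles, one at a level in each interval $(l/k,(l+1)/k)$. For any function of bounded variation, the sum over these quantiles differs from $k$ times the mean by at most the variation. For the function $\log\max\{|x-\cdot\,|,\delta\}$ with $x\in[-1,1]$, the variation is at most $2\log(2/\delta)$.

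Let $K$ be a power of two. Let $z_1,\dots,z_K$ be the quantiles at levels $(l+\frac12)/K$, listed in bit-reversed order, and put $c=e^{F/M'}$. By (5.2), $c\ge\delta^C$. The eigenvalue $\lambda_i$ occurs $k_i$ times, where $|k_i-K\mu_i/M'|\le1$.

Every aligned dyadic block of this list is a set of quantiles of the kind just described. Every run of consecutive indices is a union of $O(\log M)$ such blocks. Let $\Phi$ be the product of any $k$ consecutive factors $(z-z_l)/c$. Using (5.2) and $K\delta/\gamma\le\gamma$, we obtain
$$
\Theta^{-1}\le|\Phi(z)|\,e^{-kv_i/M'}\le\Theta\quad(z\in\partial\Delta_i),
\qquad
|\Phi(0)|\ge\Theta^{-1}e^{k(U(0)-F)/M'},
\tag{5.3}
$$
where $\Theta=\delta^{-C\log M}$. The upper bound also holds at $\lambda_i$, by the maximum principle. We write $\phi_l$ for the product of the first $l$ factors.

*Step 3: which eigenvalues to deflate.* Let $v^*$ minimize
$$
\tfrac12v^T\mathcal Lv-\sum_i(\mu_i^0-\tfrac12)v_i
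$$
over $[0,B]^n$, and let $\mu^*,U^*,F^*$ be the corresponding quantities. The optimality conditions are
$$
v_i^*>0\ \Rightarrow\ \mu_i^*\ge\tfrac12,\qquad v_i^*<B\ \Rightarrow\ \mu_i^*\le\tfrac12 .
$$
If $v_i^*=0$, then $\mu_i^*\ge0$ by the sign pattern of $\mathcal L$. Thus $\mu^*\ge0$, and the set $\mathcal O=\{i:v_i^*>0\}$ has at most $2M'$ elements. We claim that
$$
U^*(0)-F^*\ge D.
\tag{5.4}
$$

Let $\chi$ be the monic polynomial whose $M'$ zeros are the quantiles of $\mu^*/M'$ at levels $(l+\frac12)/M'$. By the quantile estimate in Step 2,
$$
\log|\chi|\ge F^*+v_i^*-CD\ \text{ on }\partial\Delta_i,\qquad\log|\chi(0)|\le U^*(0)+CD,
$$
where $C$ does not depend on $j$.

The residues of $q(z)/(z\chi(z))$ sum to zero, and the residue at the origin is $1/\chi(0)$. At a simple zero $\lambda_i$ of $\chi$, use the bound on $|q(\lambda_i)|$ in (5.1) together with $|\chi'(\lambda_i)|\ge\delta^{-1}\min_{\partial\Delta_i}|\chi|$. At a multiple zero we have $\mu_i^*\ge1$, so $v_i^*=B$. There we integrate over $\partial\Delta_i$ and use the bound on $\|q\|_\delta$.

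In both cases the residue has modulus at most $\delta^{j/4-C}e^{-F^*}$. Summing gives $U^*(0)-F^*\ge(j/4-C)D$. This proves (5.4) for large $j$.

*Step 4: the order of deflation.* Suppose that the eigenvectors with indices in $J\subsetneq\mathcal O$ have been computed. Let $v$ minimize $\frac12v^T\mathcal Lv-\sum_i\mu_i^0v_i$ over those $v\in[0,B]^n$ that vanish outside $J$. As in Step 3, $\mu\ge0$. Also $\mu_i=0$ whenever $i\in J$ and $v_i<B$.

Let $S=\{i:v_i^*>v_i\}$. Then $\mathcal O\setminus J\subseteq S\subseteq\mathcal O$. Since $\mathcal L$ is a Laplacian,
$$
\sum_{i\in S}(\mu_i-\mu_i^*)=\sum_{i\in S}\big(\mathcal L(v^*-v)\big)_i\ge0 .
$$
The terms with $i\in S\cap J$ are nonpositive, because $\mu_i=0$ there. For $i\in\mathcal O\setminus J$, the difference $\mu_i-\mu_i^*$ is at most $\mu_i-\frac12$. It is also at most $2B\mathcal L_{ii}\le4B/D$. With $T=\frac12+4B/D=O(R)$, it follows that
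$$
\sum_{i\in\mathcal O\setminus J}\min\{\mu_i,T\}\ge\tfrac12|\mathcal O\setminus J| .
$$

Indices with $\mu_i<\frac14$ account for at most half of the right-hand side. Group the others dyadically. We find a power of two $f\in[\frac14,T]$ for which the set $J'=\{i\in\mathcal O\setminus J:\mu_i\ge f\}$ satisfies
$$
\frac1f\le C\log M\,\frac{|J'|}{|\mathcal O\setminus J|}.
\tag{5.5}
$$
Step 5 computes the eigenvectors for $J'$ in one sweep. We then add $J'$ to $J$, and repeat until $J=\mathcal O$. By (5.5) and the harmonic series, the sum of $1/f$ over all these sweeps is $O(\log^2M)$.

*Step 5: one sweep.* From now on, write $X\lesssim Y$ for $X\le\Theta^CY$. Let $\eta=\Theta^{-a}$, where the absolute constant $a$ is large compared with the constants hidden in $\lesssim$. The assumption on the precision gives $\varepsilon\le\eta^2$. Choose $\Lambda=O(\log M)$ so that
$$
2\Theta^2(\delta/\gamma)^{\Lambda-1}\le\eta^2 .
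$$

Let $W=[w_i]_{i\in J}$ and $P=I-WW^T$. We maintain
$$
\|\tilde W-W\|\le\eta^{1/2},\qquad\|P\tilde W\|\le\eta .
\tag{5.6}
$$
Run Algorithm 1 with $s=\lceil M/R\rceil$, using the shifts of Step 2 for the vector $v$ of Step 4. Let $K$ be the least power of two with $K\ge\Lambda M'/f$. We claim that
$$
\|W^Tx_l\|\lesssim\eta,\qquad\|Px_l-\phi_l(A)Px_0\|\lesssim\eta^2,\qquad\|Px_0-Pb\|\lesssim\eta .
\tag{5.7}
$$

The last bound follows from Lemma 3.1. For the others, assume inductively that all earlier vectors of the sweep have norm at most $3\Theta$. Each step then commits an error $\lesssim\eta^2$, and each projection leaves a component $\lesssim\eta$ in the range of $W$. By (5.3), at most $s$ steps amplify this component by at most $\Theta e^{sB/M'}\le\Theta\delta^{-4}$. This proves the first bound.

By Lemma 3.1, every projection after the initial one now changes $Px_l$ by $\lesssim\eta^2$. Since $v$ vanishes outside $J$, (5.3) shows that errors in the range of $P$ are amplified by at most $\Theta$. This proves the second bound. The two bounds together give $\|x_l\|\le3\Theta$, which closes the induction.

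For $i\in J'$ we have $k_i\ge\Lambda-1$. Let $Q_i$ be the multiple of $\phi_K(z)/(z-\lambda_i)^{k_i}$ with $Q_i(\lambda_i)=1$. Its zeros are at distance at least $\gamma$ from $\lambda_i$, so $|Q_i|\le2$ on $\Delta_i$. By (5.3),
$$
|Q_i(\lambda_{i'})|\le2\Theta^2(\delta/\gamma)^{k_i}\le\eta^2\qquad(i'\notin J,\ i'\ne i).
$$

The Newton expansion $Q_i=\sum_{l<K}\alpha_l\phi_l$ has coefficients
$$
\alpha_l=\frac1{2\pi\mathrm i\,c}\oint\frac{Q_i(z)}{\phi_{l+1}(z)}\,dz ,
$$
where the contour encloses all the shifts. The integrand has no pole other than $\lambda_i$, so we may integrate over $\partial\Delta_i$. Then (5.3) gives $|\alpha_l|\lesssim1$.

Form $\tilde w_i=\omega_i^{-1}\sum_l\alpha_lx_l$. By (5.7), $\|\tilde w_i-w_i\|\lesssim\eta$, and the component of $\tilde w_i$ on the eigenvectors outside $J\cup J'$ is $\lesssim\eta^2$. These bounds use only (5.6), so their constants are the same in every sweep. For large $a$ they restore (5.6).

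*Step 6: the solution.* When $J=\mathcal O$, run one more sweep. Use the shifts for $v^*$, and the least power of two $K\ge\Lambda M'$. The bounds (5.7) hold again, since $v^*$ vanishes outside $\mathcal O$. By (5.3) and (5.4), $|\phi_l(0)|\ge\Theta^{-1}$ for all $l$, and $|\phi_K(0)|\ge1/\eta$. Return
$$
x=\sum_{l<K}\frac{x_l}{z_{l+1}\phi_l(0)}+\sum_{i\in\mathcal O}\frac{\omega_i}{\lambda_i}\tilde w_i .
$$
All the coefficients are $\lesssim1$, and telescoping gives
$$
1-z\sum_{l<K}\frac{\phi_l(z)}{z_{l+1}\phi_l(0)}=\frac{\phi_K(z)}{\phi_K(0)} .
$$
The right-hand side has modulus at most $\Theta\eta$ at the eigenvalues outside $\mathcal O$. By (5.6) and (5.7), $\|b-Ax\|\lesssim\eta^{1/2}$, and hence $\|b-Ax\|\le\delta$ for large $a$.

A sweep with threshold $f$ uses $O(\Lambda M/f)$ products. It uses $1+\lfloor K/s\rfloor=O(\Lambda R/f)$ reductions, because $f=O(R)$. The bound on $\sum1/f$ from Step 4 gives the stated totals. $\square$

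## 6. The optimal block size in mixed precision

We now give systems for which the number of reductions can be determined with its leading constant.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $L=\log(1/\varepsilon)$, and let the integers $m,N$ and the number $\kappa$ satisfy*
$$
L^5\le m\le N/C,\qquad N^C\le\kappa\le\varepsilon^{-1/C}.
$$
*Then there are a positive definite matrix $A$, with $m+O(L^2)$ distinct eigenvalues and condition number at most $\kappa$, and a vector $b$, for which the following holds. Among methods that form at most $N$ vectors and solve the system to tolerance $1/\kappa$, the least number of reductions is*
$$
R_{\min}=\frac{m\log\kappa}{\log(1/\varepsilon_*)}\left(1+O\Big(\frac{\log N}{\log\kappa}+\frac{\log\kappa}{L}\Big)\right),
\qquad\varepsilon_*=\max\{\varepsilon',\varepsilon^2\}.
$$
*The lower bound holds even with exact inner products. The upper bound is attained with $m+O(L^4)$ products, and with all vectors stored in precision $\varepsilon$.*

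**Remarks.** Exact CG terminates on this system in $m+O(L^2)$ steps. The relative error in the formula tends to zero if, for example, $N=m^{10}$, $\log\kappa=\log^2m$ and $L=\log^3m$. The optimal average block size $s=m/R_{\min}$ is then as follows.

| Products | Combinations | Inner products | $s\log\kappa/L$ tends to |
|---|---|---|---|
| $\varepsilon$ | $\varepsilon$ | $\varepsilon$, $\varepsilon^2$ or exact | $1$ |
| $\varepsilon$ | $\varepsilon^2$ | $\varepsilon^2$ | $2$ |
| $\varepsilon$ | finer than $\varepsilon^2$ | finer than $\varepsilon^2$ | $2$ |

If $\kappa$ is a fixed power of $1/\varepsilon$, the proof gives $R_{\min}=\Omega(m)$. No method within the budget then has more than a constant average block size. Some budget is necessary, since Chebyshev iteration needs no reductions and $O(\sqrt\kappa\log\kappa)$ products.

### 6.1. Proof of Theorem 6.1

*The system.* Put
$$
\delta=\frac{\varepsilon}{32N^5},\qquad k_0=\lceil\log(1/\delta)\rceil,\qquad j_0=\lceil\log_2(5N)\rceil,\qquad a=\frac{4m^2}\kappa .
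$$
The matrix $A$ has two groups of eigenvalues.

- The *outliers* are $512^{-j}t_l$, where $t_l=1-l/(2k_0)$, $0\le l<k_0$ and $0\le j\le j_0$. They are simple, and there are $k=O(L^2)$ of them.
- The *bulk* consists of the $m$ zeros of $T_m(1-2z/a)$, where $T_m$ is the Chebyshev polynomial. Each has multiplicity $2N$, and they lie in $[1/\kappa,a]$.

Let $b$ have $\omega_i=d^{-1/2}$ for all $i$, where $d=m+k\le N$.

*Lower bound.* Apply Theorem 4.1 with $\nu=N$, and let $\mathcal I$ be the indices of the bulk. The method may therefore even be given the outlying eigenvectors. We obtain a polynomial $p$ of degree at most $N$ with $p(0)=1$. It satisfies $|p|\le\sqrt N/\kappa$ at the bulk eigenvalues, and $\|p\|_\delta\le e^B$, where
$$
B=\log\kappa+(R+1)\big(\log(1/\varepsilon_*)+C\log N\big).
$$

We first show that the outliers control $p$ on a disk around the origin. Let
$$
\psi(z)=\log64+\frac1{k_0}\sum_l\log|z-t_l| .
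$$
Suppose that $z$ is at distance at least $\delta$ from every $t_l$, and let $t_{l_0}$ be the nearest one. Then $|z-t_l|\ge|l-l_0|/(4k_0)$, and
$$
\prod_{l\ne l_0}|l-l_0|\ge\frac{(k_0-1)!}{2^{k_0-1}}\ge\Big(\frac{k_0}{2e}\Big)^{k_0-1}.
$$
Hence $\prod_l|z-t_l|\ge\delta(8e)^{-k_0}\ge64^{-k_0}$, so $\psi(z)\ge0$. Moreover, $\psi\le\log128$ for $|z|\le1$, and $\psi\ge2\log128$ for $|z|=512$.

The function $h=\log|p|-B$ is subharmonic, and it is nonpositive on $\Sigma_\delta$. Let $H_j$ be the maximum of $\max\{h,0\}$ over $|z|\le512^{-j}$. The maximum principle outside the disks $|z-t_l|\le\delta$ gives $h\le N\psi$ there. Thus $H_0\le5N$.

For $1\le j\le j_0$, the disks $|512^jz-t_l|\le\delta$ lie in $\Sigma_\delta$. On the rest of the disk $|z|\le512^{1-j}$, the maximum principle gives
$$
h(z)\le H_{j-1}\,\frac{\psi(512^jz)}{2\log128}.
$$
Hence $H_j\le H_{j-1}/2$, and $H_{j_0}\le1$. We conclude that
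$$
|p(z)|\le e^{B+1}\qquad\text{for }|z|\le\rho:=512^{-j_0},
$$
where $\rho\ge(10N)^{-9}\ge2a$.

Let $\tilde p$ be the Taylor polynomial of $p$ at the origin of degree $m-1$. Cauchy's estimate gives $|p-\tilde p|\le2e^{B+1}(a/\rho)^m$ on $[0,a]$. The bulk eigenvalues are the Chebyshev nodes of $[0,a]$, whose Lebesgue constant is at most $m$. Therefore
$$
1=\tilde p(0)\le m\Big(\frac{\sqrt N}\kappa+2e^{B+1}(a/\rho)^m\Big).
$$
Since $m\sqrt N/\kappa\le1/2$, it follows that $B\ge m(\log\kappa-C\log N)$. Solving for $R$ gives the lower bound.

*Upper bound: the outlying eigenvectors.* Put $\eta=\kappa^4\varepsilon$. We compute these eigenvectors in decreasing order of eigenvalue. If $W$ holds the exact eigenvectors treated so far and $P=I-WW^T$, we maintain
$$
\|\tilde W-W\|\le\kappa\eta,\qquad\|P\tilde W\|\le\eta .
$$

Let $(\lambda,w)$ be the next pair. Start from $\sqrt d\,b$, projected against $\tilde W$. Repeatedly multiply by $A/\lambda$ and project. On the range of $P$, the matrix $A/\lambda$ fixes $w$, and it contracts the other eigenvectors by a factor of at most $1-1/(2k_0)$.

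By Lemma 3.1 and induction, the projected iterates have norm $O(\sqrt N)$, and their components in the range of $W$ are $O(\eta\sqrt N)$. Each step perturbs the component in the range of $P$ by at most $\kappa^2(\varepsilon+\eta^2)\le2\kappa^2\varepsilon$. After $O(k_0L)$ steps, the iterate is within $O(\eta\sqrt N)$ of $w$, and its component on the smaller eigenvalues is at most $\kappa^3\varepsilon$.

These column bounds are the same for every outlier, so they preserve the invariant. All the outliers together cost $O(L^4)$ operations and reductions.

*Upper bound: the bulk.* Now $P$ projects onto the bulk. Let $X=I-2A/a$, and let $x_0$ be the projection of $b$. Compute $x_1=Xx_0$, and then
$$
x_{l+1}=2Xx_l-x_{l-1}
$$
up to $x_{m-1}$. After every $s$ steps, project the two current vectors, using one reduction. Here $s$ is the largest integer with
$$
\kappa^s\le\kappa^{-20}/\varepsilon_* .
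$$

We show by induction that $\|Px_l\|\le2$ throughout, and that $\|W^Tx_l\|\le\kappa\eta$ for the vectors that begin a block. Since $2\|X\|+1\le\kappa/2$, one step, including its rounding error, multiplies the bound on the outlying component by at most $\kappa$. So within a block
$$
\|x_l\|\le Y:=2+\kappa^{-15}\varepsilon/\varepsilon_* .
$$
The inequalities $\varepsilon^2\le\varepsilon_*$ and $\varepsilon'\le\varepsilon_*$ give
$$
\varepsilon Y\le2\kappa^{-15},\qquad(\eta^2+k\varepsilon')Y\le\eta .
\tag{6.1}
$$

By Lemma 3.1 and (6.1), a projection returns the outlying component to at most $C\eta\le\kappa\eta$. It changes the bulk component by at most $C\eta Y\le C\kappa^{-11}$. Each recurrence step commits an error of at most $C\kappa\varepsilon Y\le C\kappa^{-14}$.

On the bulk, $X$ has its spectrum in $[-1,1]$, so the recurrence amplifies each error by at most $m$. Hence
$$
\|Px_l-T_l(X)Pb\|\le\kappa^{-10},
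$$
which closes the induction.

Finally, expand
$$
\frac{1-T_m(1-2z/a)}z=\sum_{l<m}c_lT_l(1-2z/a).
$$
By Markov's inequality, the left-hand side is at most $2m^2/a$ on $[0,a]$, so $|c_l|\le\kappa$. Form $\sum_lc_lx_l$, which has norm at most $\kappa^2Y$. Project it, and add $\sum_i(\omega_i/\lambda_i)\tilde w_i$, summed over the outliers.

We have $T_m(X)Pb=0$. By Lemma 3.1 and (6.1), the result is within $C\kappa^{-8}$ of $A^{-1}b$. Its residual is therefore below $1/\kappa$.

Only the projections used the precision $\varepsilon'$. Rounding the result of each operation to precision $\varepsilon$ adds errors of the sizes already allowed. The method forms $O(m)\le N$ vectors and uses $m/s+O(L^4)$ reductions, where $s=\log(1/\varepsilon_*)/\log\kappa-O(1)$. Since $L^5\le m$, this is the claimed upper bound. $\square$

## 7. Conclusions

Under worst-case normwise errors, the limit that precision places on $s$ cannot in general be removed by changing the basis or the recurrence. Each reduction pays for a bounded amount of growth of the residual polynomial near the eigenvalues. For simple, separated, known spectra, this growth determines the synchronization cost up to polylogarithmic factors in the three resources. On the family of Section 6, twice the working precision in the inner products and linear combinations is the point beyond which extra precision in those kernels stops helping.

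The results have three limitations.

- The lower bound uses admissible errors chosen against the method. It does not predict a particular floating point run, and it does not cover algorithms that exploit the entries of $A$.
- The methods of Sections 5 and 6 use the eigenvalues and the weights $\omega_i$. They show that the bounds are attained, and we have not tested them as practical solvers.
- Our lower bounds grant exact inner products. They show that extended precision in the linear combinations is necessary for the factor of two, but not that it is necessary in the Gram matrix.

It remains open whether the leading constant can be found for every spectrum, and whether the doubled block size can be reached by a general $s$-step method that needs no spectral information.
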